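# How Much of the Full Information Must Be Read? Reward Evaluations versus Regret in Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adversarial linear mixture Markov decision processes (MDPs) with full-information feedback, the regret can be made independent of the number of states $S$. The feedback itself, however, is a table with entries for every state. We ask how many entries the learner must read, if it may evaluate any past reward function at any point and at any time. Let $d$ be the feature dimension, $A$ the number of actions, $H$ the horizon, $K$ the number of episodes and $T=KH$. For the product features under which the algorithm POWERS is implemented, we show that
$$\Theta\big(HA\min\{S,K\}\,T^2/R^2\big)$$
evaluations are necessary and sufficient for expected regret $R$, up to one factor $\log A$. When $\log A\le d$ and $K\ge d^2H^3$, this holds for every $R$ from $\tilde\Theta(dH\sqrt T)$ to a constant fraction of $T$. The $K\min\{S,K\}$ growth of the running time of POWERS is therefore unavoidable, although all but a $1/(d^2H)$ fraction of its evaluations can be skipped, up to logarithms. For arbitrary features and fixed $H$, the answer is $\tilde\Theta(\min\{SA,KA^H\}K^2/R^2)$.

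## 1 INTRODUCTION

An adversarial MDP models reinforcement learning (RL) in which the dynamics stay fixed while the reward changes arbitrarily between episodes (Even-Dar et al., 2009). Under full-information feedback, the learner is given the reward function after each episode. When the state space is small, the learner simply reads it.

Function approximation is meant for state spaces too large to enumerate. In a linear mixture MDP the transition kernel has $d$ unknown parameters per stage, and policy optimization attains regret independent of $S$ (Cai et al., 2020). The algorithm POWERS of He, Zhou and Gu (2022) achieves $\tilde O(dH\sqrt T)$ regret with completely unstructured rewards, provided $d\ge\max\{H,\log A\}$ and $T\ge d^3H^3$. This is also the optimal rate for a fixed reward.

He et al. also give the running time of POWERS for features of product form. It is $O(\min\{d^3HK^2A,\,SAK\}+d^3HK)$, plus $O(HK)$ calls to an oracle that integrates value functions. The minimum reflects two implementations. One tabulates every reward function, and the other evaluates all earlier reward functions at each visited state. The oracle's integrands depend on the rewards as well. This raises the question studied here:

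*How many reward values must a learner read to achieve a given regret?*

We charge one unit per value and let the learner return to old reward functions whenever it likes. Our results are as follows.

- **An algorithm.** For product features we propose **P**olicy **O**ptimization with **LA**zy **R**ead**S** (POLARS). With $N$ evaluations, and no oracle that touches the rewards, its regret is $O(T\sqrt{HA\min\{S,K\}\log A/N})+\tilde O(dH\sqrt T)$ in the regime stated in the abstract.
- **A matching lower bound.** Every learner has regret $\Omega(\min\{T,\,T\sqrt{HA\min\{S,K\}/N}\})$, even with known transitions. Regret $\tilde O(dH\sqrt T)$ thus costs $\tilde\Theta(AK\min\{S,K\}/d^2)$ evaluations. For a fixed reward, $O(HA\min\{S,K\})$ suffice.
- **Arbitrary features.** Without the product form, the cost on large state spaces grows as $A^H$. For every fixed horizon, $\tilde\Theta(K^2)$ evaluations are still necessary and sufficient for $\tilde O(\sqrt K)$ regret.

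The lower bounds also bound running time. The upper bounds count reward evaluations and do not charge for computations that involve only the known features and observed transitions.

**Notation.** We write $z=(s,a)$, $[n]=\{1,\dots,n\}$, $\bar S=\min\{S,K\}$ and $\iota=\log(3dBT)$, where $B$ is the norm bound in Definition 3.1. For a distribution $P$, $Pf$ is the mean of $f$. The squared Hellinger distance is $D(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. Its square root is a metric, and $\|P-P'\|_1^2/4\le D(P,P')\le\|P-P'\|_1$. The letters $C,c$ denote positive absolute constants, and $C_H$ denotes a constant depending only on $H$. Their values may change between lines. A tilde hides logarithmic factors.

## 2 RELATED WORK

**Adversarial linear mixture MDPs.** The full-information results of Cai et al. (2020) and He et al. (2022) have been extended to horizon-free bounds (Ji et al., 2024) and to constraints (Yu et al., 2026). These works do not charge for access to the rewards. With known transitions, Schlisselberg et al. (2026) obtain regret $O(\sqrt{H^3K\log A})$ and show that it is tight for large $S$. Under bandit feedback the bounds are polynomial in $S$ (Zhao et al., 2023; Li and Tsuchiya, 2026). We know of no earlier trade-off between regret and reward evaluations in this model.

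**Learning with limited observations.** Label-efficient prediction (Cesa-Bianchi et al., 2005), prediction with limited advice (Seldin et al., 2014) and budgeted RL (Efroni et al., 2021) restrict what is observed about the current round. Our subsampling comes from this literature, and the regime $S\le K$ resembles it. The cap of $K$ on the effective number of states comes from the ability to look back (Remark 5.6). Schneider and Vodrahalli (2024) restrict the learner to a window of recent rounds. Pla et al. (2026) study decision-time sampling budgets in a stochastic PAC setting.

**Policy optimization and sampling.** We use several known tools.

- Soft backups over actions go back to Rawlik et al. (2012) and Neu et al. (2017). Li and Tsuchiya (2026) use them to improve the horizon dependence in adversarial MDPs.
- Our likelihood confidence sets follow Zhang (2006) and Liu et al. (2022). Wang et al. (2025) derive variance-aware RL bounds from such sets.
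- Lemma 4.2 combines barycentric spanners (Awerbuch and Kleinberg, 2008) with correlated rejection sampling (Kleinberg and Tardos, 2002). Sharing sampled states across backups is an idea of Rust (1997).
- For arbitrary features we combine multilevel Monte Carlo (Giles, 2008; Syed and Wang, 2023) with the exponential Bernoulli race of Dughmi et al. (2017). Grill et al. (2019) and Meunier et al. (2025) study sampling methods for entropy-regularized planning.
- The lower bounds use the change of measure of Auer et al. (2002) and the tree of Kearns et al. (2002).

## 3 PRELIMINARIES

**Episodic adversarial MDPs.** The state space $\mathcal S$ is finite but arbitrarily large, and there are $A\ge2$ actions. Before episode $k$, an adversary chooses rewards $r_h^k:\mathcal S\times\mathcal A\to[0,1]$ for $h\in[H]$. It is *oblivious* if the whole sequence is fixed in advance. It is *adaptive* if $r^k$ may depend on everything before episode $k$, including the learner's past coins.

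The initial state is drawn from a fixed distribution $\rho$. At stage $h$ the learner sees $s_h^k$, plays $a_h^k$, and sees $s_{h+1}^k\sim P_h(\cdot|z_h^k)$. Let $\mathbb E_\pi$ average over a fresh trajectory $(z_1,\dots,z_H)$ of a policy $\pi$, with everything else held fixed. Define
$$V_k^\pi=\mathbb E_\pi\sum_h r_h^k(z_h),\qquad \mathrm{Regret}=\max_\pi\sum_kV_k^\pi-\sum_{k,h}r_h^k(z_h^k).$$
If the learner follows $\pi^k$ in episode $k$, then $\mathbb E\,\mathrm{Regret}=\mathbb E\max_\pi\sum_k(V_k^\pi-V_k^{\pi^k})$. A fixed initial state is a special case. Our lower bounds transfer to it with $H-1$ in place of $H$, by using the first transition to draw from $\rho$.

**Definition 3.1.** The MDP is a *linear mixture MDP* if $P_h=P_{\theta_h}$, where $P_\theta(s'|z)=\langle\phi(s'|z),\theta\rangle$. The map $\phi$ takes values in $\mathbb R^d$ and is known. The parameters are unknown and satisfy $\|\theta_h\|_2\le B$, where $B\ge1$. We require $\|\sum_{s'}\phi(s'|z)V(s')\|_2\le1$ for all $V:\mathcal S\to[0,1]$. The features have *product form* if $\phi_i(s'|z)=\psi_i(s')\mu_i(z)$ for every $i\in[d]$.

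The product form is the class for which He et al. (2022, Section 4.1) analyze running time.

**Reward evaluations.** An *evaluation* returns one number $r_h^j(s,a)$ of the learner's choice, where episode $j$ has finished. Evaluations may be adaptive and may be made at any time, including in the middle of a later episode. They are the only access to the rewards. Observing the rewards along one's own trajectories, for instance, costs $T$ evaluations.

Let $\mathfrak R(N)$ be the minimax expected regret of learners that make at most $N\ge1$ evaluations, against oblivious adversaries, over linear mixture MDPs with at most $S$ states. Let $\mathfrak R_{\rm prod}(N)$ be the same quantity for product features.

## 4 THE PROPOSED ALGORITHM

POLARS keeps one stage of the reward from each of at most $M$ random episodes and discards the rest. It reads the retained functions only at visited states and at a small set of sampled states.

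**Model estimation.** Value-targeted regression requires integrals of reward-dependent functions, so we fit the transitions by likelihood instead. Let $\Theta$ be the set of $\theta$ with $\|\theta\|_2\le B$ for which $P_\theta$ is a transition kernel. Put
$$\beta=4d\log(1+4dBK)+4\log(HT^2)+4,\qquad\gamma=16\beta+1.$$
Each stage $h$ divides the episodes into its own *epochs*. At the first episode $k$ of an epoch, let $\hat\theta$ maximize over $\Theta$ the likelihood of the earlier stage-$h$ transitions. Set
$$\mathcal C=\Big\{\theta\in\Theta:\sum_{i<k}D\big(P_\theta(\cdot|z_h^i),P_{\hat\theta}(\cdot|z_h^i)\big)\le\beta\Big\},\qquad w(z)=\max_{\theta\in\mathcal C}D\big(P_\theta(\cdot|z),P_{\hat\theta}(\cdot|z)\big).$$
The epoch ends once the sum of $w(z_h^i)$ over its episodes reaches $8\gamma$. We write $\hat P_{k,h}$ and $w_{k,h}$ for the kernel $P_{\hat\theta}$ and the width in force during episode $k$.

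**Lemma 4.1.** For any learner, the following hold together with probability at least $1-T^{-2}$.

(a) $D(P_h(\cdot|z),\hat P_{k,h}(\cdot|z))\le w_{k,h}(z)$ for all $k,h,z$.

(b) Each stage has at most $Cd\iota$ epochs.

Moreover, $\mathbb E\sum_{k,h}w_{k,h}(z_h^k)\le Cd^2H\iota^2$.

**Shared samples.** If every pair $z$ drew its own next state, the set of states to be read would multiply from stage to stage. Product features let all pairs share a few samples.

**Lemma 4.2.** Suppose the features have product form. Let $\theta\in\Theta$ and $n=\lceil d\iota\rceil$. There is a random map $F:\mathcal S\times\mathcal A\to\mathcal S$ that takes at most $n$ values and such that, for every $z$, the law of $F(z)$ is within $\ell_1$ distance $2/T$ of $P_\theta(\cdot|z)$.

We call $F$ a *sample map* for $P_\theta$. For other features, a sample map draws $F(z)\sim P_\theta(\cdot|z)$ independently for each $z$.

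**Policy evaluation and improvement.** Define
$$b_{k,h}=2w_{k,h}+4/T,\qquad\alpha_{k,h}=\min\{1/H,\ 9b_{k,h}/\eta\},\qquad\kappa_{k,h}=\min\{1,\ 4Hb_{k,h}\}.$$

> **Algorithm 1: POLARS**
>
> **Input:** $M\in[K]$, an even $J\ge2$, and $\eta\in(0,1/2]$. Set $p=M/(2K)$ and let $\pi^1$ be uniform.
>
> For $k=1,\dots,K$:
>
> 1. Follow $\pi^k$, then draw $\chi_k\sim\mathrm{Bernoulli}(p)$.
> 2. If $\chi_k=0$, or $M$ updates have been made, set $\pi^{k+1}=\pi^k$ and skip steps 3 and 4.
> 3. Draw $h_k$ uniformly from $[H]$. Set $g_{k,h}=r_h^k\mathbf 1\{h=h_k\}$, $u_{k,h}=\mathbf 1\{h\le h_k\}+(H+1-h)/H$ and $V_{k,H+1}=0$.
> 4. For $h=H,\dots,1$, draw independent sample maps $F^1,\dots,F^J$ for $\hat P_{k,h}$ and define
> $$\begin{aligned}
> m_{k,h}(z)&=\eta^{-1}\log\Big(J^{-1}\textstyle\sum_je^{\eta V_{k,h+1}(F^j(z))}\Big),\\
> Q_{k,h}&=g_{k,h}+\alpha_{k,h}+(1-\kappa_{k,h})\,m_{k,h}+\kappa_{k,h}\,u_{k,h+1},\\
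> V_{k,h}(s)&=\eta^{-1}\log\textstyle\sum_a\pi_h^k(a|s)e^{\eta Q_{k,h}(s,a)},\\
> \pi_h^{k+1}(a|s)&=\pi_h^k(a|s)\,e^{\eta(Q_{k,h}(s,a)-V_{k,h}(s))}.
> \end{aligned}$$

Since $u_{k,h}-u_{k,h+1}\ge g_{k,h}+\alpha_{k,h}$, induction gives $0\le Q_{k,h},V_{k,h}\le u_{k,h}\le2$.

In expectation, the soft average $m_{k,h}$ exceeds the mean of the next value by a multiple of its variance, already for $J=2$. It takes the place of the Bernstein bonus in POWERS. The weight $\kappa_{k,h}$ takes the place of clipping, which would destroy optimism in expectation when the backup is noisy.

### 4.1 Evaluation complexity

All functions in Algorithm 1 are computed on demand and cached.

**Proposition 4.3.** POLARS makes at most $AMS$ evaluations. With product features it makes at most $AM\min\{S,\,K+MJn\}$.

*Proof.* Let $\mathcal X_h$ consist of $s_h^1,\dots,s_h^K$ and the values of all maps drawn at stage $h-1$. For an update $k$ and $s\in\mathcal X_h$, computing $Q_{k,h}(s,\cdot)$ requires $g_{k,h}(s,\cdot)$ and values of $V_{k,h+1}$ on $\mathcal X_{h+1}$. Computing $V_{k,h}(s)$ and $\pi_h^{k+1}(\cdot|s)$ requires only $Q_{j,h}(s,\cdot)$ for updates $j\le k$. Hence the only rewards ever read are $r_{h_k}^k(s,a)$ with $k$ an update and $s\in\mathcal X_{h_k}$. Always $|\mathcal X_h|\le S$, and with product features $|\mathcal X_h|\le K+MJn$. ∎

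## 5 MAIN RESULTS

**Theorem 5.1.** Let $\eta=\min\{1/2,\sqrt{H\log A/M+d^2H\iota^2/K}\}$. Take $J=2$ against an oblivious adversary and $J=2H$ against an adaptive one. In every linear mixture MDP, POLARS satisfies
$$\mathbb E\,\mathrm{Regret}\le C\Big(T\sqrt{\frac{H\log A}{M}}+dH\sqrt T\,\iota+d^2H^3\iota^2\Big).$$
Consequently, for every $N$,
$$\mathfrak R_{\rm prod}(N)\le C\Big(T\sqrt{\frac{HA\bar S\log A}{N}}+H\sqrt{dT\iota\,(d\iota+\log A)}+d^2H^3\iota^2\Big).\tag{1}$$
Against adaptive adversaries, the bound (1) holds with the extra term $C\sqrt{dH^3T\iota\log A}$.

**Theorem 5.2.** For all $d,H,S,K,N\ge1$ and $A\ge2$,
$$\mathfrak R_{\rm prod}(N)\ge cT\min\Big\{1,\sqrt{HA\bar S/N}\Big\}.$$
This holds even if the transitions are known and the reward functions are i.i.d. across episodes.

**Corollary 5.3.** Suppose $\log A\le d$, $K\ge d^2H^3$ and $CdH\sqrt T\iota^2\le R\le cT$. The least $N$ with $\mathfrak R_{\rm prod}(N)\le R$ satisfies
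$$c\,\frac{HA\bar S\,T^2}{R^2}\le N\le C\,\frac{HA\bar S\,T^2}{R^2}\log A.$$

**Remark 5.4.** For bounded $A$, the corollary is tight up to constants. At $R=\tilde\Theta(dH\sqrt T)$ it gives $N=\tilde\Theta(AK\bar S/d^2)$. No implementation of POWERS and its oracle, and no other algorithm with this regret, can therefore improve the dependence of the running time on $K$, $S$ and $A$ beyond logarithms. POWERS reads on the order of $HAK\bar S$ values to compute its actions, before counting its oracle. POLARS saves a factor $\tilde\Omega(d^2H)$ over this.

**Remark 5.5.** Suppose the reward is known to be the same in every episode. Then POLARS reads each triple $(h,s,a)$ at most once. With $J=2$ and $M=\lfloor K/(2n)\rfloor$, in the regime of Corollary 5.3, it has regret $\tilde O(dH\sqrt T)$ after at most $2HA\bar S$ evaluations. Changing rewards thus leave this regret rate intact but multiply the reading cost by $\tilde\Omega(K/(d^2H))$.

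**Remark 5.6.** Suppose $r^k$ can be evaluated only before episode $k+1$ begins. Then Corollary 5.3 holds with $S$ in place of $\bar S$. For the upper bound, read the table $r_{h_k}^k$ at each update. For the lower bound, use the last sentence of Lemma 6.4. Looking back is therefore essential for a cost independent of $S$.

**Remark 5.7.** The range of $R$ cannot be extended much lower in general. Zhou et al. (2021, Theorem 5.6) prove regret $\Omega(dH\sqrt T)$ for a known fixed reward. In the form used by He et al. (2022), this requires $d\ge4$, $H\ge3$, $B\ge2$, $K\ge(d-1)^2H/2$ and $A=2^{d-1}$. Merge the zero-reward states of that instance and give its rewarding absorbing state a separate coordinate. The result has product features of dimension $d+1$ and norm bound $\sqrt{B^2+1}$.

The next theorem shows what the product form is needed for.

**Theorem 5.8.** Let $S\ge H$, $\Gamma=\min\{SA,KA^H\}$ and $\Lambda=\log(3dBAT)$. For arbitrary features,
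$$cK\min\Big\{1,\sqrt{\frac{\Gamma}{HN}}\Big\}\le\mathfrak R(N)\le C_H\Lambda^{C_H}\Big(K\sqrt{\frac\Gamma N}+d\sqrt K\Big).$$

**Remark 5.9.** On large state spaces, regret below $cK$ requires $\Omega(KA^H/H)$ evaluations, even when $d=1$. So no learner for general linear mixture MDPs has both regret $\mathrm{poly}(d,H,A)\sqrt K$ and running time $\mathrm{poly}(d,H,A,K)$. The exponent of $K$ in the trade-off, however, does not grow with $H$.

## 6 PROOF OVERVIEW

We state the key lemmas here. All remaining proofs are in the appendices.

For Theorem 5.1, first remove the cap of $M$ updates. For the analysis, draw $h_k$ and the maps in every episode, so that $Q_{k,h}$ and $V_{k,h}$ are always defined. The policy still changes only if $\chi_k=1$. With $\hat V_k=\rho V_{k,1}$,
$$\mathbb E\,\mathrm{Regret}=\underbrace{\mathbb E\Big[\max_\pi\sum_kV_k^\pi-H\sum_k\hat V_k\Big]}_{I_1}+\underbrace{\mathbb E\sum_k\big(H\hat V_k-V_k^{\pi^k}\big)}_{I_2}.$$
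Both terms are controlled by a lemma about a single sampled backup.

**Lemma 6.1.** Let $V:\mathcal S\to[0,u]$ with $u\le2$. Let $s_1,\dots,s_J$ be i.i.d. from $P'$, with $J$ even. For $b\ge0$ and $0<\eta\le1/2$, put
$$m=\frac1\eta\log\Big(\frac1J\sum_je^{\eta V(s_j)}\Big),\qquad Y=\alpha+(1-\kappa)m+\kappa u,$$
where $\alpha=\min\{1/H,9b/\eta\}$ and $\kappa=\min\{1,4Hb\}$. Then

(i) $\mathbb Ee^{\eta(\mathbb EY-Y)}\le e^{2\eta^2/J}$.

If $D(P,P')\le b$, then also

(ii) $\mathbb EY\ge PV$;

(iii) $\mathbb Ee^{2\eta Y}\le Pe^{2\eta V}+C(1+\eta H)b$.

**Step 1: Bounding $I_1$.** Part (ii) gives optimism in conditional expectation, and the policy updates telescope. Part (i) controls the sampling noise for all comparators at once.

**Lemma 6.2.** With $J$ as in Theorem 5.1, $I_1\le2H^2\log A/(p\eta)+3\eta T+2$.

**Step 2: Bounding $I_2$.** Part (iii) can be iterated along the learner's trajectory. Because $\sum_hg_{k,h}(z_h)\le1$, all the soft averages together cost $O(\eta)$ rather than $O(\eta H)$.

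**Lemma 6.3.** $I_2\le2\eta T+C(\eta^{-1}+H)d^2H^2\iota^2$.

**Lower bounds.** Both lower bounds embed the following game. In each of $K$ rounds and each of $H'$ layers, an independent uniform context in $[S']$ is drawn, and the learner picks one of $A'\ge2$ arms. A *cell* is a pair (layer, context). Each cell has a hidden best arm, chosen independently and uniformly. Given these, the rewards of all rounds, cells and arms are independent Bernoulli variables, with mean $1/2+\varepsilon$ on best arms and $1/2$ elsewhere. The learner makes at most $N$ evaluations of finished rounds.

**Lemma 6.4.** Let $S'\le K$ and $\varepsilon=\min\{1/4,\sqrt{H'A'S'/N}/200\}$. In expectation, every learner earns at least $0.3\,\varepsilon KH'$ less than the best arms. If evaluations are allowed only between rounds, the condition $S'\le K$ can be dropped.

**Arbitrary features.** Here we follow the entropy-regularized leader. Its analysis needs the law of the actions, and not only their value, to be accurate. Fix a known kernel $\hat P$, functions $\bar f_h:\mathcal S\times\mathcal A\to[0,3H]$ and a temperature $\lambda$. Define $U_{H+1}=0$ and
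$$W_h=\bar f_h+\hat P_hU_{h+1},\qquad U_h(s)=\lambda\log\Big(\frac1A\sum_ae^{W_h(s,a)/\lambda}\Big),\qquad\pi_h(a|s)\propto e^{W_h(s,a)/\lambda}.\tag{2}$$

**Lemma 6.5.** Let $K^{-1/2}\le\lambda\le1$. Suppose a query at $(h,z)$ returns a fresh unbiased sample of $\bar f_h(z)$ in $[0,3H]$. Given $(h,s)$, one can use at most $C_H\Lambda^{C_H}A^H/\lambda^2$ queries to draw an action whose law is within total variation $T^{-2}$ of $\pi_h(\cdot|s)$.

## 7 CONCLUSION AND FUTURE WORK

We determined the number of reward evaluations needed for a given regret in adversarial linear mixture MDPs. The answer is tight up to $\log A$ for product features, and up to polylogarithmic factors for arbitrary features at fixed horizon. Our guarantees are in expectation, and we do not know whether the factor $\log A$ is necessary. We also leave open whether the likelihood fit, the widths and the spanner can be replaced by steps whose running time is independent of $S$. That would make the trade-off tight for total running time, up to factors polynomial in $d$ and $H$.

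## A PROOF OF THE MAIN RESULTS

### A.1 Proof of Theorem 5.1

The capped and uncapped algorithms agree unless $\sum_k\chi_k>M=2pK$. By Chebyshev's inequality this has probability at most $2/M$. Since $|\mathrm{Regret}|\le T$, the cap changes the expected regret by at most $4T/M$. Lemmas 6.2 and 6.3 then give
$$\mathbb E\,\mathrm{Regret}\le C\Big[\frac TM+\eta T+\frac T\eta\Big(\frac{H\log A}M+\frac{d^2H\iota^2}K\Big)+d^2H^3\iota^2\Big].$$
If $\eta<1/2$, substituting $\eta$ proves the first claim. If $\eta=1/2$, the claim follows from $\mathrm{Regret}\le T$.

For a budget $N$, take $M=\lfloor\min\{N/(2A\bar S),\,K/(Jn)\}\rfloor$. If $M\ge1$, Proposition 4.3 bounds the number of evaluations by $AM\min\{S,2K\}\le N$. Also
$$T\sqrt{H\log A/M}\le CT\sqrt{HA\bar S\log A/N}+CH\sqrt{TJn\log A}.$$
If $M=0$, the right side is at least $T$, and any policy will do. Taking $J=2$ gives (1), and $J=2H$ gives the adaptive bound. ∎

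### A.2 Proof of Theorem 5.2 and Corollary 5.3

Use $\bar S$ states, and let $\rho$ and all transitions be uniform. This MDP has product features: take $\psi_1=1/\bar S$, $\mu_1=1$, all other coordinates zero, and $\theta_h=(1,0,\dots,0)$. It is the game of Lemma 6.4 with $(H',A',S')=(H,A,\bar S)$, and playing the best arms is a policy. The expected regret is therefore at least $0.3\,\varepsilon T$. The rewards are drawn independently of the interaction, so some fixed reward sequence is at least as hard.

Under the hypotheses of Corollary 5.3, the last two terms of (1) total at most $R/2$. Solving (1) and Theorem 5.2 for $N$ proves the corollary. ∎

### A.3 Proof of Theorem 5.8

**Lower bound.** Let $\ell=\min\{A^{H-1},\lfloor S/H\rfloor\}$ and $S'=\min\{K,\lfloor S/(H\ell)\rfloor\}$. Take the prefix tree of $\ell$ distinct action sequences of length $H-1$. Transitions follow its edges, spare actions duplicate an existing edge, and leaves are absorbing.

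Use $S'$ disjoint copies of this tree, with $\rho$ uniform on the roots. There are at most $S'H\ell\le S$ states, and the kernel itself serves as the only nonzero feature. Give rewards only at stage $H$. This is the game of Lemma 6.4 with $H'=1$, whose $A'=A\ell$ arms are the (leaf, action) pairs. Since $A'S'\ge\Gamma/(2H)$, the lower bound follows.

**Upper bound when $\Gamma=SA$.** Use Theorem 5.1 and Proposition 4.3 with $M=\min\{K,\lfloor N/(SA)\rfloor\}$. If $M=0$ or $d>\sqrt K$, the claim is trivial. Otherwise $d^2\le d\sqrt K$, which absorbs the lower-order term.

**Upper bound when $\Gamma=KA^H$.** Use the model estimates of Section 4. A *phase* is a maximal run of episodes during which no stage changes epoch. Work on the event of Lemma 4.1, whose complement contributes at most $1$ to the expected regret. There are at most $CdH\iota$ phases.

Within a phase, $\hat P$ and $w$ are fixed. Set $f_h^k=r_h^k+H\sqrt{w_h}\in[0,3H]$, and let $\hat V^\pi(f)$ be the value of $\pi$ for the reward $f$ under $\hat P$. The total variation between $P_h(\cdot|z)$ and $\hat P_h(\cdot|z)$ is at most $\sqrt{w_h(z)}$. Expanding the value difference along $\hat P$ for the first inequality, and along $P$ for the second, gives
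$$V_k^\pi\le\hat V^\pi(f^k)\le V_k^\pi+4H^2\,\mathbb E_\pi\sum_h\sqrt{w_h(z_h)}.\tag{3}$$

Index the episodes of the phase by $t=1,\dots,K'$. Let $\bar f^t$ be the average of $f^1,\dots,f^{t-1}$, with $\bar f^1=0$. Let $\pi^t$ be the policy (2) for $\bar f^t$. By backward induction, $\pi^t$ maximizes $\hat V^\pi(\bar f^t)-\lambda\Omega(\pi)$. Here $\Omega(\pi)\in[0,H\log A]$ is the expectation under $(\hat P,\pi)$ of $\sum_h\mathrm{KL}(\pi_h(\cdot|s_h)\,\|\,\mathrm{unif})$.

The be-the-leader lemma says that the maximizers of the cumulative payoffs through round $t$, played in round $t$, earn at least as much as any fixed choice (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1). Apply it to the payoffs $\hat V^\pi(f^t)-\lambda\Omega(\pi)$. For every $\pi$,
$$\sum_t\hat V^\pi(f^t)\le\sum_t\hat V^{\pi^{t+1}}(f^t)+K'\lambda H\log A.$$

Since $\|\bar f^{t+1}-\bar f^t\|_\infty\le3H/t$, each $W_h$ moves by at most $3H^2/t$. Each action distribution therefore moves by at most $6H^2/(\lambda t)$ in $\ell_1$. Hence $\hat V^{\pi^{t+1}}(f^t)-\hat V^{\pi^t}(f^t)\le C_H/(\lambda t)$.

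Now sum over phases and apply (3). By Cauchy–Schwarz and Lemma 4.1, $\mathbb E\sum_{k,h}\sqrt{w_{k,h}(z_h^k)}\le C_Hd\iota\sqrt K$. For $\lambda\ge K^{-1/2}$, playing these policies exactly has expected regret at most
$$C_H\big(K\lambda\Lambda+d\Lambda^2/\lambda+d\Lambda\sqrt K\big)\le C_H\Lambda^2\big(K\lambda+d\sqrt K\big).$$

One evaluation in a uniformly chosen earlier episode of the phase gives an unbiased sample of $\bar f^t_h(z)$. Draw each of the $T$ actions by Lemma 6.5. This changes the law of the run by at most $1/T$ in total variation, and the expected regret by at most $2$. It uses at most $N_0/\lambda^2$ evaluations, where $N_0=C_H\Lambda^{C_H}KA^H$. Take $\lambda=\max\{K^{-1/2},\sqrt{N_0/N}\}$. If this exceeds $1$, the claim is trivial. ∎

## B PROOF OF LEMMAS IN SECTIONS 4 AND 6

### B.1 Proof of Lemma 4.1

Fix $h$. Write $P=P_h$, and let $(z_i,s_i')$ be the stage-$h$ transition of episode $i$. Let $D_i$ denote the distance $D$ between two kernels at $z_i$. Applying the normalization in Definition 3.1 to the indicators of $\{\phi_j>0\}$ and $\{\phi_j<0\}$ gives
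$$\sum_{s'}\|\phi(s'|z)\|_2\le2d.\tag{4}$$

**Validity.** Let $\epsilon=1/(2dK)$, and take an $\epsilon$-net $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le(1+4dBK)^d$. For $\theta\in\mathcal N$, put $\bar P=P_\theta+\epsilon\|\phi\|_2$. It dominates $P_{\theta'}$ whenever $\|\theta'-\theta\|_2\le\epsilon$. By (4), its mass is at most $1+1/K$.

Let $\varrho_i=\sum_{s'}\sqrt{\bar P(s'|z_i)P(s'|z_i)}>0$. The products
$$\prod_{i<k}\varrho_i^{-1}\sqrt{\bar P(s_i'|z_i)/P(s_i'|z_i)}$$
form a nonnegative martingale of mean one. By Ville's inequality, with probability at least $1-1/(HT^2)$, they are at most $e^L=|\mathcal N|HT^2$ for all $k$ and all net points. Work on this event.

Choose $\bar P$ dominating $P_{\hat\theta}$. Its likelihood is at least that of $P$, so $\sum_{i<k}(1-\varrho_i)\le-\sum_{i<k}\log\varrho_i\le L$. Also $D_i(\bar P,P)\le2(1-\varrho_i)+1/K$ and $D_i(\bar P,P_{\hat\theta})\le1/K$. Hence
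$$\sum_{i<k}D_i(P_{\hat\theta},P)\le4L+4\le\beta.$$
So $\theta_h\in\mathcal C$, which proves (a). By the triangle inequality, every $\theta\in\mathcal C$ satisfies
$$\sum_{i<k}D_i(P_\theta,P)\le4\beta.\tag{5}$$

**Number of epochs.** Put $\Psi(y,x)=x^2/(y+|x|)$, which increases with $|x|$. If $y\ge0$ and $y+x\ge0$, then $(y+|x|)/2\le(\sqrt{y+x}+\sqrt y)^2\le4(y+|x|)$. Therefore
$$\Psi(y,x)/4\le(\sqrt{y+x}-\sqrt y)^2\le2\Psi(y,x).\tag{6}$$
For the analysis only, define $\Sigma_1=I/(4B^2)$ and
$$\omega_j(s'|z)=\sqrt\gamma\,\|\phi(s'|z)\|_{\Sigma_j^{-1}},\qquad\Sigma_{j+1}=\Sigma_j+\sum_{i\in\text{epoch }j}\sum_{s'}\frac{\phi\phi^\top}{P+\omega_j}(s'|z_i),$$
omitting terms with $\phi=0$.

Let $\theta$ belong to the confidence set of epoch $j$, and put $v=\theta-\theta_h$. We claim that $\|v\|_{\Sigma_l}^2\le\gamma$ for all $l\le j$. First, $\|v\|_{\Sigma_1}^2\le1$. If the claim holds for all $l'<l$, then $|\langle\phi,v\rangle|\le\omega_{l'}$ for those $l'$. By (5) and (6),
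$$\|v\|_{\Sigma_l}^2\le1+\sum_{i\text{ before epoch }l}\sum_{s'}\Psi\big(P,\langle\phi,v\rangle\big)(s'|z_i)\le1+16\beta=\gamma.$$
This proves the claim.

In particular $|\langle\phi,v\rangle|\le\omega_j$. By (6), $D(P_\theta,P)\le2\sum_{s'}\omega_j^2/(P+\omega_j)$ at every $z$. This applies to $\hat\theta$ as well, so $w(z)\le8\sum_{s'}\omega_j^2/(P+\omega_j)$. Summing over the epoch gives
$$\sum_{i\in\text{epoch }j}w(z_i)\le8\gamma\operatorname{tr}\big(\Sigma_j^{-1}(\Sigma_{j+1}-\Sigma_j)\big).$$
In a completed epoch the trace is at least $1$, so $\det\Sigma_{j+1}\ge2\det\Sigma_j$.

Let $x$ be the trace of the last matrix. Then $\omega_j\ge\|\phi\|_2/\sqrt x$, and (4) gives $x\le d/(4B^2)+2dK\sqrt x$. Hence $x\le d/(2B^2)+4d^2K^2$. The number of completed epochs is at most $d\log_2(4B^2x/d)\le Cd\iota$. A union bound over $h$ completes (a) and (b).

Finally, $w\le2$, so each epoch contributes at most $8\gamma+2\le Cd\iota$ to the sum of widths. The failure event contributes at most $2/T$ in expectation. ∎

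### B.2 Proof of Lemma 4.2

The distributions $P_\theta(\cdot|z)$ lie in the span of $\psi_1,\dots,\psi_d$. Among them, choose a basis of their span with maximal volume. By Cramer's rule, each $P_\theta(\cdot|z)$ has coefficients in $[-1,1]$ in this basis. If $\nu$ is the average of the basis distributions, then $P_\theta(\cdot|z)\le d\nu$ for every $z$.

Draw $x_1,\dots,x_n\sim\nu$ and $y_1,\dots,y_n\sim\mathrm{Unif}[0,1]$, all independently. Let $F(z)$ be the first $x_j$ with $y_j\le P_\theta(x_j|z)/(d\nu(x_j))$, or $x_1$ if there is none. Each trial succeeds with probability $1/d$, and a successful trial has law $P_\theta(\cdot|z)$. All trials fail with probability at most $e^{-n/d}\le1/T$. ∎

### B.3 Proof of Lemma 6.1

**(i)** The average $J^{-1}\sum_je^{\eta V(s_j)}$ is at least $1$. Changing one sample moves it by at most $(e^{2\eta}-1)/J\le4\eta/J$, and so moves $Y$ by at most $4/J$. The bounded-differences inequality gives $\mathbb Ee^{\eta(\mathbb EY-Y)}\le\exp(\eta^2J(4/J)^2/8)=e^{2\eta^2/J}$.

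For the other parts, write $P-P'=2\sqrt{P'}(\sqrt P-\sqrt{P'})+(\sqrt P-\sqrt{P'})^2$. Integrating $f-P'f$ and using Cauchy–Schwarz gives
$$|Pf-P'f|\le2\sqrt{b\operatorname{Var}_{P'}f}+b(\max f-\min f).\tag{7}$$

**(ii)** Let $v=\operatorname{Var}_{P'}V$ and $y=u-P'V$. Then $v\le P'(u-V)^2\le2y$. For $x,x'\in[0,2]$,
$$\frac1\eta\log\frac{e^{\eta x}+e^{\eta x'}}2=\frac{x+x'}2+\frac1\eta\log\cosh\frac{\eta(x-x')}2\ge\frac{x+x'}2+\frac\eta{16}(x-x')^2,$$
because $\log\cosh t\ge t^2/4$ for $|t|\le1$. Group the samples in pairs and use concavity of the logarithm. This gives $\mathbb Em\ge P'V+\eta v/8$. Since $\eta v/8\le y$,
$$\mathbb EY-P'V\ge\alpha+(1-\kappa)\eta v/8+\kappa y\ge\alpha+\max\{\eta v/8,\ \kappa y\}.$$
By $PV\le u$ and (7), $PV-P'V\le\min\{y,\ 2\sqrt{bv}+2b\}$. There are three cases.

- If $\kappa=1$, use $PV-P'V\le y$.
- If $\alpha=9b/\eta$, use $2\sqrt{bv}\le\eta v/8+8b/\eta$ and $2b\le b/\eta$.
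- Otherwise $\alpha=1/H$ and $\kappa=4Hb<1$. Use $2\sqrt{bv}\le2\sqrt{2by}\le\kappa y+1/(2H)$ and $2b\le1/(2H)$.

In each case $\mathbb EY\ge PV$.

**(iii)** Let $Z=e^{\eta V}\in[1,e]$ and $\sigma^2=\operatorname{Var}_{P'}Z$. Then
$$\mathbb Ee^{2\eta m}=P'Z^2-(1-1/J)\sigma^2\le P'Z^2-\sigma^2/2.$$
Since $\operatorname{Var}_{P'}Z^2\le4e^2\sigma^2$, inequality (7) gives
$$P'Z^2\le PZ^2+4e\sqrt b\,\sigma+e^2b\le PZ^2+\sigma^2/2+9e^2b.$$
Thus $\mathbb Ee^{2\eta m}\le Pe^{2\eta V}+9e^2b$. Finally, $Y\le3$ and $0\le Y-m\le\alpha+2\kappa\le9b/\eta+8Hb$. Hence $e^{2\eta Y}-e^{2\eta m}\le e^3(18+16\eta H)b$. ∎

### B.4 Proof of Lemma 6.2

Let $\mathcal F_k$ contain $r^k$ and everything before episode $k$. Given $\mathcal F_k$, the trajectory, $\chi_k$, $h_k$ and the maps of episode $k$ are independent.

Let $\mathcal E_k\in\mathcal F_k$ be the event that Lemma 4.1(a) holds in episode $k$, so $\Pr(\mathcal E_k^c)\le T^{-2}$. On $\mathcal E_k$, the law $P'$ of a stage-$h$ sample $F(z)$ satisfies $D(P_h(\cdot|z),P')\le2w_{k,h}(z)+4/T=b_{k,h}(z)$. Put
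$$\xi_{k,h}(z)=\mathbb E\big[Q_{k,h}(z)\mid\mathcal F_k,\ h_k,\ \text{maps of stages}>h\big]-Q_{k,h}(z).$$
Lemma 6.1(ii) gives $g_{k,h}+P_hV_{k,h+1}-Q_{k,h}\le\xi_{k,h}+2\cdot\mathbf 1_{\mathcal E_k^c}$. Telescoping $V_{k,h}$ along a trajectory of any policy $\pi$ yields
$$\mathbb E_\pi\sum_hg_{k,h}(z_h)\le\hat V_k+2H\mathbf 1_{\mathcal E_k^c}+\mathbb E_\pi\sum_h\big[\xi_{k,h}(z_h)+Q_{k,h}(z_h)-V_{k,h}(s_h)\big].$$
Since $\pi_h^{K+1}(a|s)\le1$ and $\pi^1$ is uniform, $\sum_k\chi_k(Q_{k,h}(s,a)-V_{k,h}(s))\le\eta^{-1}\log A$ for all $h,s,a$. Multiply the previous display by $\chi_k$ and sum over $k$ to obtain
$$\frac pH\sum_kV_k^\pi\le\sum_k\chi_k\big(\hat V_k+2H\mathbf 1_{\mathcal E_k^c}\big)+\frac{H\log A}\eta+\mathbb E_\pi X,\tag{8}$$
where
$$X(z_1,\dots,z_H)=\sum_{k,h}\Big[\frac pHr_h^k(z_h)-\chi_kg_{k,h}(z_h)+\chi_k\xi_{k,h}(z_h)\Big].$$
For a fixed trajectory, $\mathbb EX=0$. Against an oblivious adversary the best policy is not random, so the last term of (8) has mean zero for it.

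For an adaptive adversary, fix a trajectory and let $G=\sum_hg_{k,h}(z_h)\in[0,1]$. Integrate the maps in the order $h=1,\dots,H$ using Lemma 6.1(i). Since $J\ge H$,
$$\mathbb E\big[e^{\eta\sum_h\xi_{k,h}(z_h)}\mid\mathcal F_k,h_k\big]\le e^{2\eta^2}.$$
Now $|2\eta^2-\eta G|\le\eta$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
$$\mathbb E\big[e^{\eta\chi_k(\sum_h\xi_{k,h}(z_h)-G)}\mid\mathcal F_k\big]\le\exp\Big(3p\eta^2-\frac{p\eta}H\sum_hr_h^k(z_h)\Big).$$
Iterating over $k$ gives $\mathbb Ee^{\eta X}\le e^{3\eta^2pK}$.

The trajectory law of any policy has KL divergence at most $H\log A$ from that of the uniform policy. The Donsker–Varadhan inequality gives $\eta\,\mathbb E_\pi X\le H\log A+\log\mathbb E_{\rm unif}e^{\eta X}$ for all $\pi$ at once. By Jensen's inequality,
$$\mathbb E\max_\pi\mathbb E_\pi X\le H\log A/\eta+3\eta pK.$$

In either case, take expectations in (8) at the best policy. Use the independence of $\chi_k$ from $(\hat V_k,\mathcal E_k)$ and multiply by $H/p$. ∎

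### B.5 Proof of Lemma 6.3

Condition on $\mathcal F_k$ and $h_k$, and suppose $\mathcal E_k$ holds. Let $\Phi_h(s)$ be the expectation of $e^{2\eta V_{k,h}(s)}$ over the maps. Jensen's inequality gives $e^{2\eta V_{k,h}(s)}\le\sum_a\pi_h^k(a|s)e^{2\eta Q_{k,h}(s,a)}$. By Lemma 6.1(iii),
$$\Phi_h(s)\le\sum_a\pi_h^k(a|s)\,e^{2\eta g_{k,h}(s,a)}\Big([P_h\Phi_{h+1}](s,a)+C(1+\eta H)b_{k,h}(s,a)\Big).$$
Unroll this recursion, using $\Phi_{H+1}=1$ and $G=\sum_hg_{k,h}(z_h)\le1$:
$$\rho\Phi_1\le\mathbb E_{\pi^k}\Big[e^{2\eta G}+C(1+\eta H)\sum_hb_{k,h}(z_h)\Big].$$
Apply $e^x\ge1+x$ on the left and $e^{2\eta G}\le1+2\eta G+4\eta^2$ on the right. Average over $h_k$, and use $\hat V_k\le2$ outside $\mathcal E_k$. This gives
$$\mathbb E[\hat V_k\mid\mathcal F_k]\le\frac{V_k^{\pi^k}}H+2\eta+C(\eta^{-1}+H)\,\mathbb E\Big[\sum_hb_{k,h}(z_h^k)\Bigm|\mathcal F_k\Big]+2\cdot\mathbf 1_{\mathcal E_k^c}.$$
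Multiply by $H$, sum over $k$ and apply Lemma 4.1. ∎

### B.6 Proof of Lemma 6.4

Let $m=\lfloor200N/(S'H')\rfloor$. Call a pick *informed* if its cell has received more than $m$ evaluations by the time of the pick. At most $S'H'/200$ cells ever pass this threshold.

Let $v_x$ be the number of visits to cell $x$. Since $S'\le K$, we have $\mathbb E\sum_xv_x^2\le H'(K+K^2/S')\le2H'K^2/S'$. By Cauchy–Schwarz, the expected number of informed picks is at most
$$\sqrt{(S'H'/200)\cdot2H'K^2/S'}=KH'/10.$$
If evaluations occur only between rounds, the cells past the threshold are fixed before the round's contexts are drawn. The expected number of informed picks is then at most $KH'/200$, for any $S'$.

Now fix a round and a layer. Condition on all contexts and on the learner's coins, and let $x$ be the cell of this pick. Condition also on the rewards of all other cells. Let $\mathbb P_a$ be the law when the best arm of $x$ is $a$, and $\mathbb P_0$ the law when all its arms have mean $1/2$. Let $E_a$ be the event that the pick is uninformed and equals $a$.

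Stop the transcript at the pick, or just before the $(m+1)$st evaluation in $x$ if that comes first. The stopped transcript determines $E_a$. Let $m_a$ count its evaluations of arm $a$ in $x$, so that $\sum_am_a\le m$. For $\varepsilon\le1/4$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\varepsilon^2\,\mathbb E_0m_a$ for the stopped transcript. The events $E_a$ are disjoint, so Pinsker's and Jensen's inequalities give
$$\frac1{A'}\sum_a\mathbb P_a(E_a)\le\frac1{A'}+\sqrt{\frac{2\varepsilon^2m}{A'}}\le\frac12+\frac1{10}.$$

In expectation, at most $0.7KH'$ picks are therefore correct. Given the hidden arms, the rewards of a round are independent of its picks. Each incorrect pick thus loses $\varepsilon$ in expectation. ∎

### B.7 Proof of Lemma 6.5

Let $q\ge\Lambda+2$ be an integer, chosen at the end. Write $\|\cdot\|_q$ for the $L_q$ norm, and put $A_h=A^{H+1-h}$. Note that $0\le U_h,W_h\le3H^2$. We use the Marcinkiewicz–Zygmund inequality in the following form: the average of $j$ independent copies of $X$ is within $C\sqrt{q/j}\,\|X\|_q$ of $\mathbb EX$ in $L_q$.

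**Step 1: Approximate values.** We claim that for every $\epsilon\in(0,1]$ there is an estimator with $\|\hat U_h^\epsilon(s)-U_h(s)\|_q\le\epsilon$ that uses at most $C_H(q+\log(1/\epsilon))^{C_H}A_h/\epsilon^2$ queries. We argue by backward induction, starting from $\hat U_{H+1}^\epsilon=0$.

To estimate $W_h(z)$ to accuracy $\epsilon'\le1$, let $L=\lceil\log_2(2/\epsilon')\rceil$. With $s'\sim\hat P_h(\cdot|z)$, define
$$\Delta_0=(\text{a sample of }\bar f_h(z))+\hat U_{h+1}^1(s'),\qquad\Delta_l=\hat U_{h+1}^{2^{-l}}(s')-\hat U_{h+1}^{2^{1-l}}(s')\quad(1\le l\le L).$$
The two terms of $\Delta_l$ use the same $s'$, so $\|\Delta_l\|_q\le C_H2^{-l}$. Average $\lceil C_HqL^24^{-l}/\epsilon'^2\rceil$ independent copies of each $\Delta_l$, and add the averages.

The sum has bias at most $2^{-L}\le\epsilon'/2$ and is within $\epsilon'/2$ of its mean in $L_q$. Up to the stated logarithmic factors, a copy of $\Delta_l$ costs $4^lA_{h+1}$ queries, so the sum costs $A_{h+1}/\epsilon'^2$.

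Do this for every action with $\epsilon'=\epsilon/e$, and insert the results in (2). The soft average is $1$-Lipschitz in the maximum norm, so its $L_q$ error is at most $A^{1/q}\epsilon'\le\epsilon$. This proves the claim.

**Step 2: Values with Gumbel noise.** Let $\zeta$ be a standard Gumbel variable, meaning that $e^{-\zeta}$ is exponential with rate one. We claim that $C_Hq^{C_H}A_{h+1}/\lambda^2$ queries produce a variable within total variation $\delta_h\le C_Hq^{C_H}A_{h+1}e^{-q}$ of $W_h(z)+\lambda\zeta$.

Given such variables for all actions, the Gumbel-max identities give two outputs, each with total variation error at most $A\delta_h$. The maximizing action has law $\pi_h(\cdot|s)$. The maximum minus $\lambda(\log A+\mathbb E\zeta)$ has the law of
$$U_h^\circ(s)=U_h(s)+\lambda(\zeta-\mathbb E\zeta).$$

We again use backward induction, with $U_{H+1}^\circ=0$ and $\delta_{H+1}=0$. Suppose first that exact copies of $U_{h+1}^\circ$ are available. Take the estimator of $W=W_h(z)$ from Step 1 with $\epsilon'=\lambda/(2e)$. Add to it the average of $\lceil Cq^3\rceil$ independent copies of
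$$U_{h+1}^\circ(s')-\hat U_{h+1}^{2^{-L}}(s'),$$
whose $L_q$ norm is at most $Cq\lambda$. The result $Y$ satisfies $\mathbb EY=W$ and $\|Y-W\|_q\le\lambda/(2e)$.

The event $|Y-W|>\lambda/2$ has probability at most $e^{-q}$ and contributes at most $e^{-q}\lambda/2$ to $\mathbb E|Y-W|$. Move its mass to $W$. Then mix in one of the points $W\pm\lambda/2$, with weight at most $e^{-q}$, to restore the mean. This shows that $Y$ is within total variation $2e^{-q}$ of a variable $Y'$ with $\mathbb EY'=W$ and $|Y'-W|\le\lambda/2$.

Suppose now that we have independent copies of $Y'$. Draw one copy $Y_0$, and run a Poisson process of rate $e^{1+Y_0/\lambda}$. At each point, draw $j\sim\mathrm{Poisson}(2)$ and fresh copies $Y_1,\dots,Y_j$. Keep the point with probability
$$\prod_{i=1}^j\frac{1+(Y_i-Y_0)/\lambda}2.$$
Every factor lies in $[0,1]$. Given $Y_0$, the points are kept independently with probability $\exp((W-Y_0)/\lambda-1)\ge e^{-3/2}$. The kept points thus form a Poisson process of rate $e^{W/\lambda}$. If $t$ is the first of them, then $-\lambda\log t$ has exactly the law of $W+\lambda\zeta$. Except with probability $2e^{-q}$, one of the first $5q$ points is kept and at most $Cq$ copies are used.

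The actual procedure uses $Y$ in place of $Y'$, and the stage-$(h+1)$ procedure in place of $U_{h+1}^\circ$. It clips the factors to $[0,1]$ and aborts after $Cq$ copies. Coupling each call with its ideal version gives
$$\delta_h\le Cq\big(e^{-q}+q^3A\,\delta_{h+1}\big).$$
Since $\log(1/\lambda)\le q$, the claimed bounds on cost and error follow by induction.

Finally, take $q=\lceil C_H\Lambda\rceil$ with $C_H$ large enough that $A\delta_h\le T^{-2}$ for all $h$. ∎
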